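# A Short Proof of the Equivalence of Two LP Bounds for Orthogonal Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belov, Kartak, Rohling and Scheithauer compared two linear programs that bound the orthogonal packing problem: the time-indexed LP of the non-preemptive (contiguous) relaxation, and the cutting-stock LP of the bar relaxation with general integer patterns. They showed that one is feasible exactly when the other is. Their proof turns a fractional schedule into a network flow and decomposes the flow into paths. We give a self-contained proof, for all positive integer data, that decomposes nothing. The nontrivial implication is one chain of inequalities, obtained by adding up the resource constraints with the increments of a knapsack function as weights. Zero sizes are also covered when every item fits into the container.

**Keywords:** packing, relaxation, cutting stock, cumulative scheduling, knapsack function

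## 1 Introduction

Let $n$ boxes with integer side lengths $w_i^k$, $k=1,\dots,d$, and a container with integer side lengths $W_1,\dots,W_d$ be given. The *Orthogonal Packing Problem* (OPP) is to decide whether the boxes have a non-overlapping, axis-parallel placement in the container, rotation being forbidden. A common way to certify a negative answer is to show that a one-dimensional relaxation is already infeasible.

### 1.1 Relaxations and bounds

Two such relaxations concern us. Both single out one axis. The *non-preemptive* relaxation, also called contiguous stock cutting (CCSP), reads this axis as time and the cross-section of the container as a shared resource [MMV03, BB07]; models for it are surveyed in [AD25]. The *bar* relaxation slices the container into unit bars parallel to the axis [Sch99] and applies the pattern model of Gilmore and Gomory [GG61].

The main theorem of Belov, Kartak, Rohling and Scheithauer [BKRS09, Theorem 2] says that the LP relaxations of these two models are feasible for the same data, provided that a pattern may contain several copies of an item.

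### 1.2 Earlier proofs and related ideas

The only published proof of this theorem that we know is the original one. It adds slack variables, builds a network on the time points, and derives flow conservation from consecutive resource constraints. This identifies the CCSP LP with the arc-flow model [Wol77, Val02]. The flow decomposition theorem then supplies paths, which are read as patterns. Recent accounts of the general relation between arc-flow and pattern models also use flow decomposition [LAC+22, Theorem 1], [YHR26, Proposition 3].

Other classical tools could replace the network. One can clear denominators and color an interval graph optimally [Gol80], or use the total unimodularity of interval matrices [FG65]. These routes, like the original one, establish that the given schedule can be split into bars.

The ingredients of our proof are classical too. The knapsack function and its basic inequality are studied in [GG66]. The closest earlier work is that of Wolsey [Wol77] and of Martin, Rardin and Campbell [MRC90], where the values of a dynamic program serve as dual variables of its network formulation. Applying the volume bound to modified sizes is the idea of conservative scales [FS04]. Our nearest-point step is the textbook proof of the separation theorem.

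### 1.3 Our contributions

We apply these dual ideas directly to the resource constraints. The resulting proof needs no slack variables, network, conservation law or decomposition theorem. Nor does it replace the decomposition by an induction or a greedy procedure. No result from the literature is invoked, and the one fact about convexity that we need is verified in a line. The theorem itself is that of [BKRS09].

Section 2 states the two models, and Section 3 gives the proof.

## 2 1D Relaxations of OPP

Throughout, $L$, $B$ and the entries of $l,b\in\mathbb Z^n$ are positive integers; zero sizes are treated in Remark 1. For an OPP instance and an axis $k_0$, the *$k_0$-th relaxations* are those with the data

$$
L=\prod_{k\ne k_0}W_k,\qquad B=W_{k_0},\qquad l_i=\prod_{k\ne k_0}w_i^k,\qquad b_i=w_i^{k_0}.
$$

The proof does not depend on this origin of the data.

### 2.1 The non-preemptive LP relaxation

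Job $i$ has duration $b_i$ and requires $l_i$ of the $L$ available resource units. Its admissible starting times form the set $A(i)=\{0,\dots,B-b_i\}$. Let $z_{is}$ be the fraction of job $i$ started at time $s$. Sums over $(i,s)$ always range over $i=1,\dots,n$ and $s\in A(i)$. The set $\Phi^{LP}(L,B,l,b)$ consists of all $z\ge0$ with

$$
\sum_{s\in A(i)}z_{is}=1,\qquad i=1,\dots,n, \tag{1a}
$$

$$
\sum_{(i,s):\ s\le t<s+b_i}l_iz_{is}\le L,\qquad t=0,\dots,B-1. \tag{1b}
$$

The bounds $z_{is}\le1$ follow from (1a).

### 2.2 The bar LP relaxation

An *integer pattern* is an element of the finite set

$$
P=\{a\in\mathbb Z^n:\ a\ge0,\ b\cdot a\le B\}.
$$

Let $x_a$ be the number of bars, possibly fractional, cut according to $a$. The set $\Omega^{LP}_{\rm int}(B,L,b,l)$ consists of all $x\ge0$ with

$$
\sum_{a\in P}x_a\,a=l, \tag{2a}
$$

$$
\sum_{a\in P}x_a\le L. \tag{2b}
$$

Allowing only the patterns in $P\cap\{0,1\}^n$ gives the binary bar relaxation $\Omega^{LP}_{\rm bin}(B,L,b,l)$.

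## 3 Non-preemptive vs. Bar Relaxation

**Theorem 1** ([BKRS09, Theorem 2]). *For all positive integer data $(L,B,l,b)$,*

$$
\Phi^{LP}(L,B,l,b)\ne\emptyset\iff\Omega^{LP}_{\rm int}(B,L,b,l)\ne\emptyset .
$$

*In particular, this holds for the $k_0$-th relaxations of an OPP instance with positive sizes, for every axis $k_0$.*

*Idea of the proof.* Give item $i$ a price $\pi_i$, and let $f(t)$ be the largest value that can be cut from a bar of length $t$. Rescale the time axis by moving each point $t$ to $f(t)$. Job $i$ now lasts at least $\pi_i$ wherever it starts, and the load still does not exceed $L$. The volume bound for the rescaled schedule is $\pi\cdot l\le Lf(B)$. Hence no prices separate $l$ from the set of outputs of $L$ bars.

*Proof.* ($\Rightarrow$) Let $z$ satisfy (1). We must show that $l$ belongs to the compact convex set

$$
K=\Big\{\sum_{a\in P}x_a\,a:\ x\ge0,\ \sum_{a\in P}x_a\le L\Big\}.
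$$

Let $p$ be the point of $K$ nearest to $l$ in the Euclidean norm, and put $\pi=l-p$. For $q\in K$, the function $\varepsilon\mapsto\|\pi-\varepsilon(q-p)\|^2$ on $[0,1]$ is smallest at $0$. Its derivative there is therefore nonnegative, that is,

$$
\pi\cdot q\le\pi\cdot p\qquad\text{for all }q\in K. \tag{3}
$$

For $t=0,\dots,B$ define

$$
f(t)=\max\{\pi\cdot a:\ a\in P,\ b\cdot a\le t\}.
$$

Then $f(0)=0$ and $f$ is nondecreasing. Adding one copy of item $i$ to a pattern that attains $f(s)$ shows that $f(s)+\pi_i\le f(s+b_i)$ for $s\in A(i)$. Therefore

$$
\begin{aligned}
\pi\cdot l
&\le\sum_{(i,s)}l_iz_{is}\,\bigl(f(s+b_i)-f(s)\bigr) &&\text{by (1a)}\\
&=\sum_{t=0}^{B-1}\bigl(f(t+1)-f(t)\bigr)\sum_{(i,s):\ s\le t<s+b_i}l_iz_{is} &&\text{by telescoping}\\
&\le L\,f(B) &&\text{by (1b)}\\
&\le\pi\cdot p &&\text{by (3), as }La\in K\text{ for }a\in P.
\end{aligned}
\tag{4}
$$

Thus $\|\pi\|^2=\pi\cdot l-\pi\cdot p\le0$, and $l=p\in K$.

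($\Leftarrow$) Let $x$ satisfy (2). For each pattern $a$, lay its pieces end to end from time $0$, in some fixed order. Since $b\cdot a\le B$, every piece of type $i$ starts in $A(i)$. Define $z_{is}\ge0$ by letting $l_iz_{is}$ be the sum of $x_a$ over the patterns in which a piece of type $i$ starts at $s$.

Pattern $a$ has $a_i$ pieces of type $i$, so $\sum_s l_iz_{is}=\sum_a x_aa_i=l_i$. This is (1a). At most one piece of each pattern covers $[t,t+1)$, so the left side of (1b) is at most $\sum_a x_a\le L$. ∎

Every binary pattern is an integer pattern, so the dominance result of the original paper follows.

**Corollary 2** ([BKRS09, Corollary 3]). *For positive integer data, $\Omega^{LP}_{\rm bin}(B,L,b,l)\ne\emptyset$ implies $\Phi^{LP}(L,B,l,b)\ne\emptyset$.*

The first three lines of (4) hold for arbitrary prices $\pi\in\mathbb R^n$. They turn any prices that refute the bar LP into multipliers $f(t+1)-f(t)$ that refute the CCSP LP.

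**Example 1.** Take $L=2$, $B=5$, $l=(2,1,1)$ and $b=(2,2,4)$. The ordinary volume bound is satisfied, since $l\cdot b=10=LB$. The prices $\pi=(1,1,2)$ give $(f(0),\dots,f(5))=(0,0,1,1,2,2)$. As $\pi\cdot l=5>4=Lf(B)$, the bar LP is infeasible.

The nonzero increments of $f$ select the constraints (1b) for $t=1$ and $t=3$. Wherever they start, jobs 1 and 2 each occupy one of these two periods, and job 3 occupies both. The sum of the two constraints thus reads $5\le4$.

**Remark 1** (zero sizes). Theorem 1 extends to nonnegative integer data under the standing assumption of [BKRS09] that every item fits, so that $l_i\le L$ and $b_i\le B$. Here $x$ is taken to have finite support. It suffices to check that an item with $l_ib_i=0$ can be deleted or reinserted without affecting the feasibility of either model.

Deletion clearly preserves feasibility. To reinsert the item in (1), start it at time $0$, where it adds no load. In (2), nothing is needed if $l_i=0$. If $b_i=0<l_i$, use the empty pattern to make (2b) tight, and then add one copy of item $i$ to the fraction $l_i/L$ of the bars of each pattern.

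Once all such items are deleted, either the data are positive, or no item remains and both models are feasible.

## 4 Conclusions

The equivalence of the non-preemptive LP and the integer bar LP comes down to the chain (4), which is a volume bound on a rescaled time axis. The proof shows that a bar solution exists without splitting the given schedule into bars. When such a splitting is wanted for algorithmic purposes, the flow construction of [BKRS09] provides it.

## References

[AD25] F. B. Akçay and M. Delorme. Solving the parallel processor scheduling and bin packing problems with contiguity constraints: mathematical models and computational studies. *European Journal of Operational Research*, 2025.

[BB07] R. Baldacci and M. A. Boschetti. A cutting-plane approach for the two-dimensional orthogonal non-guillotine cutting problem. *European Journal of Operational Research* 183(3):1136–1149, 2007.

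[BKRS09] G. Belov, V. Kartak, H. Rohling and G. Scheithauer. One-dimensional relaxations and LP bounds for orthogonal packing. *International Transactions in Operational Research* 16(6):745–766, 2009. Statement numbers refer to preprint MATH-NM-03-2009.

[FG65] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics* 15(3):835–855, 1965.

[FS04] S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research* 60(2):311–329, 2004.

[GG61] P. C. Gilmore and R. E. Gomory. A linear programming approach to the cutting-stock problem. *Operations Research* 9(6):849–859, 1961.

[GG66] P. C. Gilmore and R. E. Gomory. The theory and computation of knapsack functions. *Operations Research* 14(6):1045–1074, 1966.

[Gol80] M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

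[LAC+22] V. L. de Lima, C. Alves, F. Clautiaux, M. Iori and J. M. Valério de Carvalho. Arc flow formulations based on dynamic programming: theoretical foundations and applications. *European Journal of Operational Research* 296(1):3–21, 2022. arXiv:2010.00558.

[MMV03] S. Martello, M. Monaci and D. Vigo. An exact approach to the strip-packing problem. *INFORMS Journal on Computing* 15(3):310–319, 2003.

[MRC90] R. K. Martin, R. L. Rardin and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1):127–138, 1990.

[Sch99] G. Scheithauer. LP-based bounds for the container and multi-container loading problem. *International Transactions in Operational Research* 6(2):199–213, 1999.

[Val02] J. M. Valério de Carvalho. LP models for bin packing and cutting stock problems. *European Journal of Operational Research* 141(2):253–273, 2002.

[Wol77] L. A. Wolsey. Valid inequalities, covering problems and discrete dynamic programs. *Annals of Discrete Mathematics* 1:527–538, 1977.

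[YHR26] D. Yamín, W.-J. van Hoeve and T. K. Ralphs. Dantzig-Wolfe and arc-flow reformulations: a systematic comparison. arXiv:2602.22589, 2026.
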